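\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title[Learning Linear Functions One Qubit at a Time]{Quantum Learning of Linear Functions under Product Distributions, One Qubit at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Caro \cite{Caro} proved that $\mathcal{O}(\ln n)$ quantum examples from a product distribution of bounded bias determine a Boolean linear function on $n$ bits. His proof computes the biased Fourier spectrum of the function and samples from it. We prove the same theorem, for the same algorithm and with the same dependence on all parameters, in a few lines and without Fourier analysis. The qubit of an irrelevant variable is in a known pure state, the qubit of a relevant variable is a classical coin, and one measurement tells these apart with one-sided error. Caro's theorem for small bias follows from the same observation, as does a logarithmic bound when the distribution is unknown. Finally, we deduce his $\Omega(\ln n)$ lower bound from a comparison of two states, and we show that his algorithm is optimal up to a constant factor for every bound on the bias.
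\end{abstract}

\maketitle

\section{Introduction}

A quantum example, in the sense of Bshouty and Jackson \cite{BJ}, is a superposition of all labelled inputs of an unknown function. Linear functions are the standard case in which such data are more useful than classical data. A classical example reveals at most one bit about the $n$ coefficients. Under the uniform distribution, the Bernstein-Vazirani algorithm \cite{BV} reads all of them from one quantum example with probability $\frac12$.

Caro \cite{Caro} showed that an exponential advantage remains when the input bits are independent but biased. His analysis uses the biased quantum Fourier transform of \cite{KRS} and determines the joint distribution of all $n+1$ measurement outcomes.

This joint distribution is not needed. If a variable occurs in a linear function, its value can be read off from the label and the other variables. Its qubit therefore has no coherence left. If it does not occur, its qubit is pure. So each coefficient can be found by looking at a single qubit.

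\subsection{Overview of the Results}

The main theorem of \cite{Caro} is Theorem 5.1 there, the upper bound for arbitrary bias. We reprove it as Theorem \ref{thm:main}, with an explicit constant. The entire argument consists of Lemma \ref{lem:qubit} and a union bound, and it assumes only the Born rule.

The remaining results are not used in this proof. Theorem \ref{thm:small} and Corollary \ref{cor:log} give short proofs of the bound for small bias and of the lower bound for large bias \cite[Theorems 5.3 and 6.5]{Caro}. Corollary \ref{cor:tight} closes the gap between the upper and lower bounds of \cite{Caro}: for biases of absolute value at most $1-c$ and failure probability $\delta$, the worst-case sample complexity is
\[
\Theta\left(\ln\frac1\delta+\frac{\ln(n/\delta)}{\ln(1/(1-c))}\right).
\]
Theorem \ref{thm:unknown} shows that $\mathcal{O}(c^{-1}\ln(n/\delta))$ examples suffice when the biases are unknown. The corresponding bound in \cite[Corollary A.9]{Caro} grows like $n^2\ln n$ and requires biases of size $\mathcal{O}(n^{-1/2})$. We do not revisit the classical lower bound or the noise models of \cite{Caro}.

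\subsection{Related Work}

The only earlier proof of Theorem \ref{thm:main} known to us is the one in \cite{Caro}. The algorithm and the concluding union bound are taken from there. Our contribution to that theorem is the replacement of everything that precedes the union bound.

For the uniform distribution there are several close precedents. Cross, Smith and Smolin \cite{CSS} noted that one may ignore the label and report any nonzero string observed after Hadamard gates; see also \cite{Riste}. At{\i}c{\i} and Servedio \cite{AS} find the influential variables of a junta by uniting the supports of Fourier samples. Arunachalam, Grilo and Yuen \cite{AGY} learn a linear function coordinate by coordinate from quantum statistical queries. These arguments all pass through the Fourier transform of the whole example. We use instead the familiar principle that a record of which path was taken destroys interference, see e.g.\ \cite{WZ}.

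The lower bound in \cite{Caro} follows \cite{AdW} in analysing the pretty good measurement through a Gram matrix. A recent treatment of symmetric ensembles by means of Gram matrices is \cite{ZL}, and the optimal success probability of one Bernstein-Vazirani query on an arbitrary pure state is computed in \cite{Naseri}. For unknown distributions we apply the swap test \cite{BCWW} to each qubit separately, as in the product test analysed in \cite{HM}.

\subsection{Structure of the Paper}

Sections \ref{sec:prelim} and \ref{sec:problem} fix the notation and the task. Section \ref{sec:alg} describes the algorithm and its action on one qubit. The upper bounds follow in Section \ref{sec:upper}, beginning with the main theorem. Section \ref{sec:lower} treats lower bounds, and Section \ref{sec:concl} lists two open questions. Unknown distributions are the subject of Appendix \ref{app:unknown}.

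\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum Measurements}

We use the Born rule in the following form. Suppose that a subsystem of a pure state is measured in an orthonormal basis containing $\ket{v}$. Applying $\bra{v}$ to this subsystem leaves a vector on the other qubits. Its squared norm is the probability of the outcome $\ket{v}$, whatever measurements are made on the other qubits. After normalization, it is their state given that outcome. We write $\ket{\pm}=(\ket0\pm\ket1)/\sqrt2$.

In Section \ref{sec:lower}, a general learner is described by positive semidefinite operators $M_a$ with $\sum_a M_a\le I$. On input $\ket{\Psi}$ it outputs $a$ with probability $\bra{\Psi}M_a\ket{\Psi}$.

\subsection{Product Distributions}

For $\mu\in(-1,1)^n$ and $x\in\{0,1\}^n$, let
\[
p_i(0)=\frac{1+\mu_i}{2},\qquad p_i(1)=\frac{1-\mu_i}{2},\qquad D_\mu(x)=\prod_{i=1}^n p_i(x_i).
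\]
Our input bits $0,1$ are written $+1,-1$ in \cite{Caro}. For $c\in(0,1]$, the distribution $D_\mu$ is \emph{$c$-bounded} if $|\mu_i|\le 1-c$ for all $i$. To the $i$th coordinate we attach the orthonormal basis
\[
\ket{u_i}=\sqrt{p_i(0)}\ket0+\sqrt{p_i(1)}\ket1,\qquad
\ket{u_i^\perp}=\sqrt{p_i(1)}\ket0-\sqrt{p_i(0)}\ket1 .
\]

\section{The Learning Problem}\label{sec:problem}

For $a\in\{0,1\}^n$ write $a\cdot x=\sum_i a_ix_i \bmod 2$. The learner knows $\mu$ and receives $m$ copies of
\[
\ket{\psi_a}=\sum_{x\in\{0,1\}^n}\sqrt{D_\mu(x)}\,\ket{x,\,a\cdot x}.
\]
We call the first $n$ qubits the \emph{inputs} and the last one the \emph{label}. For every $a$, the learner must output $a$ with probability at least $1-\delta$. The least $m$ for which this is possible is the \emph{sample complexity}.

\section{The Algorithm on a Single Qubit}\label{sec:alg}

Algorithm \ref{alg} below is Algorithm 3 of \cite{Caro}. There, the measurements are carried out by applying a gate to each qubit and then measuring in the computational basis. The gate on input $i$ is the biased Fourier transform $H_{\mu_i}=\ket0\bra{u_i}+\ket1\bra{u_i^\perp}$, and the gate on the label is a Hadamard gate.

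\begin{algorithm}[ht]
\caption{Caro's algorithm for arbitrary bias}\label{alg}
\begin{flushleft}
\textbf{Input}: $\mu$ and $m$ copies of $\ket{\psi_a}$
\end{flushleft}
\begin{algorithmic}[1]
\For{each copy}
\State Measure each input $i$. Set $j_i=0$ for $\ket{u_i}$ and $j_i=1$ for $\ket{u_i^\perp}$.
\State Measure the label. Set $s=0$ for $\ket+$ and $s=1$ for $\ket-$.
\State Keep the string $j=j_1\ldots j_n$ if $s=1$.
\EndFor
\State Output the bitwise OR of the kept strings, or $\perp$ if none was kept.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:qubit}
The outcomes obtained from one copy satisfy the following.
\begin{enumerate}[(i)]
\item If $a_i=0$, then $j_i=0$ with certainty.
\item If $a_i=1$, then $\PP[j_i=0]=\frac12(1+\mu_i^2)$.
\item $\PP[s=0]=\frac12$, and $s=0$ forces $j=0\ldots0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The label does not depend on $x_i$, so $\ket{u_i}$ is a tensor factor of $\ket{\psi_a}$.

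(ii) The other $n$ bits of $(x,a\cdot x)$ determine $x_i$. So, with qubit $i$ written first,
\begin{equation}\label{eq:coin}
\ket{\psi_a}=\sqrt{p_i(0)}\,\ket0\ket{e_0}+\sqrt{p_i(1)}\,\ket1\ket{e_1},
\end{equation}
where the unit vectors $\ket{e_0},\ket{e_1}$ have disjoint supports. Applying $\bra{u_i}$ leaves $p_i(0)\ket{e_0}+p_i(1)\ket{e_1}$, of squared norm $p_i(0)^2+p_i(1)^2=\frac12(1+\mu_i^2)$.

(iii) Since $\langle+|0\rangle=\langle+|1\rangle=1/\sqrt2$, applying $\bra+$ to the label leaves $\ket{u_1}\cdots\ket{u_n}/\sqrt2$.
\end{proof}

\section{Quantum Sample Complexity Upper Bounds}\label{sec:upper}

\subsection{Arbitrary Bias}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem 5.1]{Caro}}]\label{thm:main}
Let $a\in\{0,1\}^n$, let $D_\mu$ be $c$-bounded for some $c\in(0,1]$, and let $\delta\in(0,1)$. If
\[
m\ge\left(\ln\frac{1}{1-c+\frac{c^2}{2}}\right)^{-1}\left(\ln n+\ln\frac2\delta\right),
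\]
then Algorithm \ref{alg} outputs $a$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Put $r=\frac12(1+(1-c)^2)=1-c+\frac{c^2}{2}$. By parts (i) and (ii) of Lemma \ref{lem:qubit}, each bit of the OR of all $m$ strings differs from the corresponding bit of $a$ with probability at most $r^m$. By (iii), the discarded strings are zero. So the algorithm outputs this OR unless it discards every string, which has probability $2^{-m}\le r^m$. It thus fails with probability at most $(n+1)r^m\le 2nr^m\le\delta$.
\end{proof}

\begin{remark}
The proof in \cite{Caro} reaches the probability in (ii) through the biased Fourier basis (Section 2.3 there), the sampling lemma of \cite{KRS} (Lemma 2.2), the Fourier coefficients of a linear function (Lemma 4.1), the joint distribution of the outcomes (Theorem 4.2), and finally a marginal of that distribution. Equation \eqref{eq:coin} takes the place of all five steps. In particular, we never compute the state of the inputs given $s=1$, which is the object of the Bernstein-Vazirani analysis.

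Part (iii) enters only because Algorithm \ref{alg} consults the label. A learner who outputs the OR of all strings fails with probability at most $nr^m$ by (i) and (ii) alone.
\end{remark}

\subsection{Small Bias}

If $a_i=1$, parts (ii) and (iii) of Lemma \ref{lem:qubit} give $\PP[j_i=1,\,s=1]=\PP[j_i=1]=\frac12(1-\mu_i^2)$. Together with (i), this shows that for every $i$
\begin{equation}\label{eq:cond}
\PP[j_i\ne a_i\mid s=1]\le\mu_i^2\le(1-c)^2 .
\end{equation}
In this subsection we also use Hoeffding's inequality \cite{Hoeffding}: if $Z$ is a sum of $m$ independent random variables, each with values in an interval of length $L$, then $\PP[Z\le\EE Z-\varepsilon m]\le\exp(-2\varepsilon^2m/L^2)$ for all $\varepsilon>0$.

For small bias, Algorithm 4 of \cite{Caro} replaces the OR by a bitwise majority vote among the kept strings. Part (ii) of the next theorem is \cite[Theorem 5.3]{Caro}. Part (i) shows that the change of algorithm is unnecessary.

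\begin{theorem}\label{thm:small}
Let $D_\mu$ be $c$-bounded and suppose that $\sigma:=n(1-c)^2<\frac12$.
\begin{enumerate}[(i)]
\item Algorithm \ref{alg} fails with probability at most $(3/4)^m$.
\item The majority version fails with probability at most $\exp(-m(1-2\sigma)^2/8)$. This is at most $\delta$ once $m\ge8(1-2\sigma)^{-2}\ln(1/\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call a copy \emph{good} if $s=1$ and $j=a$, and \emph{bad} if $s=1$ and $j\neq a$. By \eqref{eq:cond}, $\PP[\text{bad}]\le\sigma/2$, and hence $\PP[\text{good}]\ge(1-\sigma)/2>\frac14$. By Lemma \ref{lem:qubit}(i), one good copy makes the OR correct, which proves (i). The majority is correct if the number $Z$ of good copies minus bad copies is positive. As $\EE Z\ge m(\frac12-\sigma)$, Hoeffding's inequality with $L=2$ gives (ii).
\end{proof}

The following bound covers all values of $c$ at once and will turn out to be optimal.

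\begin{theorem}\label{thm:all}
If $D_\mu$ is $c$-bounded and $m\geq1$, then Algorithm \ref{alg} fails with probability at most $e^{-m/8}+n(1-c)^{m/2}$.
\end{theorem}

\begin{proof}
By Hoeffding's inequality, the number $k$ of kept strings exceeds $m/4$ except with probability $e^{-m/8}$. Condition on any label outcomes with $k>m/4$. The copies remain independent, so by Lemma \ref{lem:qubit}(i) and \eqref{eq:cond} each bit of the OR is wrong with probability at most $(1-c)^{2k}\le(1-c)^{m/2}$.
\end{proof}

\section{Sample Complexity Lower Bounds}\label{sec:lower}

\subsection{Large Bias}

We begin with the standard bound for distinguishing two pure states \cite{Helstrom}, applied as in \cite[Lemma 6.3]{Caro}.

\begin{lemma}\label{lem:two}
If $m$ copies suffice for failure probability $\delta\le\frac12$, then
\[
\left(\frac{1+\mu_1}{2}\right)^m\le2\sqrt{\delta(1-\delta)}.
\]
\end{lemma}

\begin{proof}
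The left side is the inner product of $\ket\Phi=\ket{\psi_{00\ldots0}}^{\otimes m}$ and $\ket\Psi=\ket{\psi_{10\ldots0}}^{\otimes m}$. Let $M=M_{00\ldots0}$. Write $\bra\Phi(I-M)\ket\Phi=\sin^2\alpha$, $\bra\Psi M\ket\Psi=\sin^2\beta$ and $\delta=\sin^2\theta$, where $0\le\alpha,\beta\le\theta\le\pi/4$. By the Cauchy-Schwarz inequality,
\[
\langle\Phi|\Psi\rangle\le|\bra\Phi M\ket\Psi|+|\bra\Phi(I-M)\ket\Psi|
\le\cos\alpha\sin\beta+\sin\alpha\cos\beta\le\sin2\theta .\qedhere
\]
\end{proof}

This already implies the $n$-dependent lower bound of \cite{Caro}, which is proved there with the pretty good measurement on all $2^n$ states.

\begin{corollary}[{\cite[Theorem 6.5]{Caro}}]\label{cor:log}
If $n\ge2$, $\mu_1\ge1-\frac1{\ln n}$ and $\delta\le\frac13$, then every learner needs $m\ge\frac19\ln n$ copies.
\end{corollary}

\begin{proof}
Bernoulli's inequality and Lemma \ref{lem:two} give $1-\frac{m}{2\ln n}\le\frac{2\sqrt2}{3}<\frac{17}{18}$.
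\end{proof}

\subsection{A Matching Bound for Arbitrary Bias}

A nontrivial lower bound for constant bias is left open in \cite[Section 6.2]{Caro}. We obtain one from a weighted Cauchy-Schwarz inequality, of the kind that underlies Alberti's variational formula for the fidelity \cite{Alberti}.

\begin{theorem}\label{thm:lower}
Let $\mu_1=\dots=\mu_n=\nu\in[0,1)$ and $m\ge1$. For uniformly random $a$, every learner using $m$ copies succeeds with probability at most
\[
\left(\frac{1+\sqrt{1-\nu^{2m}}}{2}\right)^n\le\exp\left(-\frac{n\nu^{2m}}{4}\right).
\]
\end{theorem}

\begin{proof}
Let $\omega=(x^{(l)},s^{(l)})_{l=1}^m$ consist of strings $x^{(l)}\sim D_\mu$ and uniform bits $s^{(l)}$, all independent. Let $Y(\omega)=\sum_l s^{(l)}x^{(l)}\bmod2$. We may assume that a Hadamard gate has been applied to every label. The learner's input is then
\[
\sum_\omega(-1)^{a\cdot Y(\omega)}\sqrt{\PP[\omega]}\,\ket\omega=\sum_{y\in\{0,1\}^n}(-1)^{a\cdot y}\ket{v_y},
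\]
where $\ket{v_y}=\sum_{\omega:Y(\omega)=y}\sqrt{\PP[\omega]}\ket\omega$ does not depend on $a$ and has squared norm $\PP[Y=y]$. Write $|y|$ for the Hamming weight. For any $t\ge1$, the triangle and Cauchy-Schwarz inequalities bound the probability of success on $a$ by
\[
\Big(\sum_y\big\|M_a^{1/2}\ket{v_y}\big\|\Big)^2\le\Big(\sum_yt^{-|y|}\Big)\sum_yt^{|y|}\bra{v_y}M_a\ket{v_y}.
\]
Since $\sum_aM_a\le I$, the average over $a$ is at most $2^{-n}(1+1/t)^n\,\EE\, t^{|Y|}$.

Condition on the bits $s^{(l)}$, and let $k\le m$ of them equal $1$. The bits of $Y$ are then independent, and each is $1$ with probability $\frac12(1-\nu^k)\le q:=\frac12(1-\nu^m)$, where $\nu^0=1$. Hence $\EE\,t^{|Y|}\le(1-q+qt)^n$. For $t=\sqrt{(1-q)/q}\ge1$ we have
\[
(1+1/t)(1-q+qt)=1+2\sqrt{q(1-q)}=1+\sqrt{1-\nu^{2m}},
\]
which gives the first bound. The second follows from $\sqrt{1-z}\le1-z/2$ and $1-z\le e^{-z}$.
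\end{proof}

\begin{corollary}\label{cor:tight}
Let $n\ge3$, $0<\delta\le\frac13$ and $c\in(0,1]$. The largest sample complexity of a $c$-bounded product distribution is
\[
\Theta\left(\ln\frac1\delta+\frac{\ln(n/\delta)}{\ln(1/(1-c))}\right),
\]
and Algorithm \ref{alg} attains this bound. The implied constants are absolute, and the second term is read as $0$ for $c=1$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:all}, any $m\ge8\ln(2/\delta)+2\ln(2n/\delta)/\ln(1/(1-c))$ suffices.

Conversely, take all $\mu_i$ equal to $\nu=1-c$ and suppose that $m$ copies suffice. Clearly $m\ge1$. Lemma \ref{lem:two} gives $2^{-m}\le2\sqrt\delta$, so $2m\ge m+1\ge\frac12\log_2(1/\delta)$. Theorem \ref{thm:lower} gives $n\nu^{2m}\le-4\ln(1-\delta)\le6\delta$. For $c<1$ this means
\[
2m\ln\frac1\nu\ge\ln\frac{n}{6\delta}\ge\frac16\ln\frac n\delta,
\]
where the last step uses $n/\delta\ge9$ and $6\le9^{5/6}$.
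\end{proof}

For fixed $\delta$, the worst-case sample complexity is thus $\Theta(\ln n)$ for every constant $c\in(0,1)$, and $\Theta(\ln^2n)$ for $c=1/\ln n$. It stays bounded exactly when $1-c\le n^{-\Omega(1)}$. In terms of $c$, this is the threshold asked for in the first open question of \cite[Section 7]{Caro}.

\section{Conclusion and Outlook}\label{sec:concl}

The logarithmic sample complexity of linear functions under product distributions follows from a property of single qubits: an input qubit keeps its coherence exactly when its variable is irrelevant. Testing each qubit for this property is optimal up to a constant factor, in the worst case over $c$-bounded distributions. Two questions remain.
\begin{itemize}
\item What is the sample complexity for an individual bias vector whose entries have different sizes and signs?
\item When the bias is small but unknown, is the factor $\ln n$ in Theorem \ref{thm:unknown} ever necessary in the range where a known bias allows $\mathcal{O}(1)$ examples?
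\end{itemize}

\appendix

\section{Unknown Underlying Distributions}\label{app:unknown}

Algorithm \ref{alg} needs $\mu_i$ only to compare input $i$ with $\ket{u_i}$. The same qubit of a second copy can serve as the reference instead.

\begin{theorem}\label{thm:unknown}
Let $c\in(0,1]$ and $\delta\in(0,1)$. There is a learner, independent of $\mu$, that uses $2\lceil\frac4c\ln\frac n\delta\rceil$ copies and outputs $a$ with probability at least $1-\delta$, for every $a$ and every $c$-bounded $D_\mu$. It does not access the labels.
\end{theorem}

\begin{proof}
Group the copies into $k=\lceil\frac4c\ln\frac n\delta\rceil$ pairs. For each pair and each $i$, measure the two $i$th inputs in an orthonormal basis containing the singlet $\ket\chi=(\ket{01}-\ket{10})/\sqrt2$. Output $1$ in position $i$ if and only if $\ket\chi$ is observed there at least once.

If $a_i=0$, the two qubits are in the state $\ket{u_i}\ket{u_i}$, which is orthogonal to $\ket\chi$. If $a_i=1$, then by \eqref{eq:coin} applying $\bra\chi$ leaves
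\[
\sqrt{p_i(0)p_i(1)/2}\,\big(\ket{e_0}\ket{e_1}-\ket{e_1}\ket{e_0}\big),
\]
of squared norm $p_i(0)p_i(1)=\frac14(1-\mu_i^2)\ge\frac c4$. The learner therefore fails with probability at most $n(1-c/4)^k\le\delta$.
\end{proof}

\end{document}
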